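# Teaching Threshold Functions with Partial Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent learner can make exponentially many mistakes on a Boolean threshold function, even far from its boundary. We determine when labels on parts of examples remove this obstacle. Let the target be any linear threshold function of $n$ Boolean features that labels the empty example negative. Call a positive example *$k$-robust* if it stays positive when at most $k$ of its active features are deleted. Our teacher does not know the weights and can only label, without error, subsets of the examples that arise. If examples have at most $\ell$ active features and $k=\Omega(\min\{\ell,\sqrt n\})$, this teacher holds every consistent learner to polynomially many mistakes on $k$-robust examples. The threshold is optimal up to a factor of $\log n$. Below it, some targets need superpolynomially many examples, even from a teacher who knows the weights and may use the whole cube. For pools that are similarly far from the boundary, with one known example of each class, we obtain an exponential reduction in the label complexity of active learning.

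## 1 Introduction

Kundu and Roth [1] observed that a real teacher can use only some examples and rarely knows the target exactly. They proposed *partial instance feedback* (PIF), in which the teacher labels fragments of a document along with the document itself. PIF improved on active learning in their experiments. They left open whether such supervision provably reduces label complexity.

Exact teaching is too much to ask, since a threshold function may need exponentially many examples from an unrestricted teacher [3]. We therefore measure how far from the boundary the learner's errors can lie. This leads to two questions:

- On which documents can a teacher who only labels fragments prevent errors with polynomial effort?
- Would it help to know the target and to have every example available?

The following theorem answers both. Its terms are defined in Section 1.1.

**Theorem 1.1.** *Let $2\le k<\ell\le n$, and consider documents of length at most $\ell$.*

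*(a) There is a deterministic partial instance teacher, using polynomial time per intervention, with the following guarantee. For every linear threshold function that labels the empty document negative, and every sequence of documents, the number of interventions on $k$-robust documents is at most $n^{O(1+n/k^2)}$. If $k\ge17\sqrt\ell$, it is also at most $n^{O(\ell/k)}$.*

*(b) Let $\alpha=\min\{\ell/k,\ n/k^2\}$. For some monotone threshold function, every subset of $\{0,1\}^n$ that forces all $k$-robust documents of length at most $\ell$ has size at least $2^{\alpha/88-1}$.*

*(c) Hence $n^{O(1/\varepsilon^2)}$ interventions on $k$-robust documents suffice when $k\ge\varepsilon\min\{\ell,\sqrt n\}$ and $0<\varepsilon\le1$. When $k=o(\min\{\ell,\sqrt n\}/\log n)$, every teacher needs superpolynomially many examples in the worst case.*

So the two handicaps of [1] together move the threshold of tractability by at most a logarithmic factor. Part (a) makes no assumption on the signs or sizes of the weights, or on a distribution of documents.

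Section 4 treats a teacher who must use whole sentences. Section 5 gives the consequence for active learning. Earlier work is discussed in Section 6.

### 1.1 Preliminaries

A *document* is a point of $\{0,1\}^n$, identified with its set of active features, or *words*. Its *length* is its number of words. Its *partial instances* are its subsets. We write $w(x)=\sum_{i\in x}w_i$.

A linear threshold function (LTF) with parameters $(w,\theta)$ labels $x$ positive if $w(x)\ge\theta$. It is *monotone* (an MLTF) if no weight is negative. Until Section 5, the target $h$ labels the empty document negative. Otherwise one can exchange the two labels. Logarithms are to base 2.

**Definition 1.** *A positive document is $k$-robust if it remains positive whenever at most $k$ of its words are deleted.*

**Definition 2.** *A set of examples labeled by $h$ forces $x$ if every LTF consistent with the set agrees with $h$ on $x$.*

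**Definition 3.** *Documents arrive in an arbitrary, possibly adaptive, order. When a document is not forced by the examples presented so far, the teacher may intervene by presenting it together with further labeled examples. A partial instance teacher begins by presenting the empty document. During an intervention on $x$, it can evaluate $h$ only on partial instances of $x$, and it can present only these.*

A learner is *consistent* if it always holds an LTF that agrees with all presented examples. Such a learner never errs on a forced document. If the teacher intervenes after each mistake, a bound on interventions is therefore a mistake bound for every consistent learner.

## 2 Can a teacher who labels only partial instances teach efficiently?

We give one teacher for long documents and one for short documents. Extra correct examples do not affect either guarantee, so the two teachers can be run together. All proofs appear in the supplementary material after the references.

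### 2.1 Teaching an LTF $h$ when documents have arbitrary length

Algorithm 1 presents a negative fragment that is one word away from being positive, together with each of its one-word extensions inside the document.

> **Algorithm 1** Near Miss Feedback on a positive document $x$
>
> 1. $z\leftarrow\emptyset$
> 2. **while** some $q\in x\setminus z$ makes $z\cup\{q\}$ negative **do** $z\leftarrow z\cup\{q\}$
> 3. Present $z$ as negative and $x$ as positive.
> 4. **for** each $q\in x\setminus z$ **do** present $z\cup\{q\}$ as positive

It evaluates $O(\ell^2)$ labels, presents at most $\ell+2$ examples, and does not need to know $k$.

**Theorem 2.1.** *For every $k\ge2$, Algorithm 1 intervenes on at most $2n\,k^{6\lceil 22n/k^2\rceil}$ documents that are $k$-robust. If $k\ge9\sqrt{(n+1)\log(n+1)}$, the number is $O(n^2\log n/k)$.*

The examples $z$ and $z\cup\{q\}$ bound the margin of $z$ from both sides, in units of the learner's own weight on $q$. The next lemma limits how often such two-sided bounds can fail to control a new vector.

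**Lemma 2.2.** *Let $U_1,\dots,U_T\in\mathbb Z^D$ satisfy $\|U_j\|^2\le W$, where $DW\ge4$. Suppose that for each $j$ there is a linear function $f_j$ with $|f_j(U_j)|\ge K$ and $|f_j(U_i)|\le1$ for all $i<j$.*

*(i) If $K^2\ge2D$, then $T\le9D^2W$.*

*(ii) If $K^2\ge\lceil8D\log(DW)\rceil$, then $T=O(D\log(DW))$.*

### 2.2 Teaching an LTF $h$ when documents are short

Theorem 2.1 is weak for documents much shorter than $\sqrt n$. For these we show that a robust label follows from inequalities that each involve few words. Fix $k$ with $17\sqrt\ell\le k<\ell$, and put $m=\lceil72\ell/k\rceil$.

**Definition 4.** *A short inequality in the unknowns $(w',\theta')$ has the form*
$$a\,w'(B)+b\,w'(C)\ge c\,\theta',$$
*where $|B|,|C|\le m$ and $a,b,c\in\{0,1,\dots,\ell+4\}$.*

**Lemma 2.3.** *Let $x$ have length at most $\ell$ and be $k$-robust for an LTF $(g,\theta)$ with $\theta>0$. From $(g,\theta)$ one can compute in polynomial time a set $\Sigma$ of $O(\ell^2)$ partial instances of $x$, and a system of short inequalities, such that:*

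1. *every $(w',\theta')$ that labels $\Sigma$ as $(g,\theta)$ does satisfies the system;*
2. *every solution of the system with $\theta'>0$ labels $x$ positive.*

The lemma needs weights, which the teacher lacks. The teacher therefore guesses them and tests the guess. We use a theorem of Maass and Turán [4]: a deterministic polynomial-time algorithm, whose hypotheses are LTFs, learns any LTF on $\{0,1\}^\ell$ from $O(\ell^2\log\ell)$ arbitrary counterexamples.

> **Algorithm 2** Certificate Feedback on a positive document $x$
>
> 1. Present $x$. Start the algorithm of [4] on the partial instances of $x$.
> 2. Let $(g,\theta)$ be its current hypothesis.
> 3. If $(g,\theta)$ mislabels $\emptyset$ or $x$, supply that counterexample and go to step 2.
> 4. If $(g,\theta)$ labels negative some $y\subseteq x$ with $|x\setminus y|\le k$, evaluate $h(y)$. Stop if it is negative. Otherwise supply $y$ as a counterexample and go to step 2.
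> 5. Compute $\Sigma$ from Lemma 2.3 and evaluate $h$ on it. If some label differs from that of $(g,\theta)$, supply that counterexample and go to step 2. Otherwise present $\Sigma$ and stop.

In step 4 it suffices to delete up to $k$ words of largest positive weight. The algorithm runs in polynomial time and presents $O(\ell^2)$ examples.

**Theorem 2.4.** *If $17\sqrt\ell\le k<\ell$, Algorithm 2 intervenes on at most*
$$(\ell+5)^3\Big(\sum_{i\le m}\binom ni\Big)^2=n^{O(\ell/k)}$$
*documents that are $k$-robust.*

## 3 Teaching an MLTF $h$ when every example is accessible

Now let the teacher know the target and choose any examples. The following bound holds even if the learner considers only MLTFs.

**Theorem 3.1.** *Let $k$ and $\lambda$ be integers with $1\le k<\lambda\le n/(11k)$. Let $h$ accept exactly the documents with at least $\lambda-k$ words. Every document of length $\lambda$ is $k$-robust, and every set of examples that forces them all has size at least*
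$$\left(\frac n{11k\lambda}\right)^{\lambda/(4k)}.$$

In particular, for $17\sqrt\ell\le k<\ell\le n^{1/3}$, the worst-case number of examples is $n^{\Theta(\ell/k)}$. This holds both for the unrestricted teacher and for the partial instance teacher.

Among partial instance teachers, the second bound of Theorem 2.1 is optimal up to its logarithm.

**Lemma 3.2.** *For some LTF and some sequence of $\lfloor n/(2k+2)\rfloor\lfloor n/2\rfloor$ documents that are $k$-robust, no partial instance teacher can force any of the documents before it arrives.*

## 4 Teaching Text Categorization with Whole Sentences

Deleting arbitrary words may produce text that nobody can label, which is why [1] works with sentences. We now impose that restriction.

In this section a document is a sequence of at most $\ell$ sentences $s_1,\dots,s_L\in\mathbb Z^d$, such as vectors of word counts. Their sum $x$ has entries of absolute value at most $\ell$. The target and the learner's hypotheses threshold a linear function of the sum. A *passage* is a run of consecutive sentences, which may wrap around from the end to the beginning.

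**Definition 5.** *Let $\tau=\max_i w\cdot s_i$. A positive document is $k$-clear if $\theta\ge k\tau$ and $w\cdot x-\theta\ge k\tau$.*

In a clear document, no single sentence supplies much of the threshold or of the margin.

> **Algorithm 3** Passage Feedback on a positive document
>
> 1. Present the document as positive.
> 2. **for** each sentence $s_i$ **do** find the shortest positive passage that starts at $s_i$. Present it as positive, and present it without its last sentence as negative.

**Theorem 4.1.** *If $\ell\ge2$ and $k\ge33\sqrt{d\log(d\ell)}$, Algorithm 3 intervenes on $O(d\log(d\ell)\log\ell)$ documents that are $k$-clear.*

The bound is nearly linear in $d$ and does not depend on the number of distinct sentences.

## 5 Label Complexity Results

We return to Boolean documents and treat both labels. Call a document *$k$-stable* if its label is unchanged by any $k$ or fewer insertions and deletions of words.

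Suppose that one positive and one negative document are known, and call them *anchors*. A *blend* of $x$ with an anchor $a$ is a document $y$ with $x\cap a\subseteq y\subseteq x\cup a$. The blends with the empty document are the partial instances.

**Theorem 5.1.** *Let the target be any LTF, and let the anchors and all pool documents have length at most $\ell$. Let $k\ge\max\{2,\ \varepsilon\min\{\ell,\sqrt n\}\}$, where $0<\varepsilon\le1$. Suppose that all but $u$ pool documents are $k$-stable. Then the whole pool can be labeled without error from*
$$n^{O(1/\varepsilon^2)}+u\cdot\mathrm{poly}(n)$$
*labels of blends of pool documents with anchors, whatever the size of the pool.*

For a distribution supported on such stable documents, an arbitrarily large sample can thus be labeled at a fixed cost. The label complexity does not depend on the desired accuracy. Ordinary active learning has no such guarantee.

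**Theorem 5.2.** *Let $\ell\le n/11$ be a positive multiple of 4. There is a pool $y_0,\dots,y_N$ of at least $(n/(11\ell))^{\ell/4}$ documents of length $\ell$ with the following property. Suppose the target is promised to be an MLTF for which $y_0$ is positive, $\emptyset$ is negative, and every pool document is $(\ell/4)$-stable. An algorithm that asks only for labels of pool documents still needs at least $2N/3-1$ of them to label the pool with probability $2/3$.*

For $\ell$ close to $n/22$ this is $2^{\Omega(n)}$ labels, whereas Theorem 5.1 uses polynomially many.

The pool constructed in the proof has pairwise intersections smaller than $\ell/4$. It also shows why we depart from the original PIF in two ways.

- *Positive fragments do not suffice.* Let the target be $|x|\ge\ell/2$. The hypothesis "$x$ has a word outside $y_j$" rejects $\emptyset$ and $y_j$, yet accepts every positive fragment of every other pool document.
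- *Fragments of negative documents do not suffice.* Let the target be $|x|>\ell$. The hypothesis $|x\cap y_j|\ge\ell/2$ accepts $y_j$, yet rejects every fragment of every other pool document. This is consistent with the finding in [1] that negative feedback did not help.

## 6 Related Work

Goldman and Kearns [2] introduced teaching of consistent learners. Anthony, Brightwell and Shawe-Taylor [3] showed that Boolean threshold functions can need exponentially many examples. The average number is asymptotic to $2n$ [5, 6]. These results concern exact teaching by a teacher who knows the target. The teaching sets of [1] also require the target, and their size depends on numbers of minimal true and maximal false points, which can be exponential. Dasgupta, Hsu, Poulis and Zhu [7] teach a black-box learner with a number of examples close to that of an optimal teaching set, which may itself be exponential here.

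Pool-based active learning of halfspaces can require every label [8]. Recent work compares it with synthesized queries [9, 10, 11]. Polynomial bounds for worst-case pools are known with stronger queries. Comparisons between margins give $O(n\log n\log N)$ queries for $N$ Boolean points [12, 13]. Labels of arbitrary real vectors give a nearly optimal bound for any pool [14]. Those results need no robustness. Ours use only labels of Boolean examples derived from the given documents, and Theorem 3.1 shows that robustness is then unavoidable. Asking only about unforced examples is the selective sampling rule of Cohn, Atlas and Ladner [15].

Several of our tools have earlier sources. The search in Algorithm 1 is a variant of Angluin's minimization procedure [16], also used in [1]. Teaching by near misses goes back to Winston [17]. Lemma 2.2(ii) is essentially the determinant argument behind the online $\ell_\infty$ subspace embeddings of Woodruff and Yasuda [18]. Raising linear functions to a power, to trade size against distortion, follows Alon [19] and Barvinok [20]. The rounding in Lemma 2.3 is a form of systematic sampling.

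## 7 Conclusion

For threshold functions with noise-free labels, polynomial teaching becomes possible at a robustness of about $\min\{\ell,\sqrt n\}$ words. A teacher who only labels fragments reaches this threshold, and no teacher can lower it by more than a logarithmic factor. This gives a positive answer to the label complexity question of [1] for stable pools.

Our bounds leave open the superpolynomial growth rate for partial instance teachers when both $k<17\sqrt\ell$ and $k\ell<n$. It would also be useful to handle a teacher whose labels near the boundary are unreliable.

## Supplementary Material

### A Proof of Lemma 2.2

We first show that every positive integer $A\le K^2$ satisfies
$$\left(\frac T{A+D}\right)^A\le(TW)^D.\tag{1}$$
We may assume $T\ge D$, since otherwise the left side is below 1.

Let $V_j=\mathrm{span}(U_1,\dots,U_j)$ and $\Lambda_j=V_j\cap\mathbb Z^D$. Let $c_1,\dots,c_j$ be the integer coordinate vectors of $U_1,\dots,U_j$ in a basis of the lattice $\Lambda_j$. Put
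$$M_j=\sum_{i\le j}c_ic_i^{\mathsf T},\qquad\Delta_j=\det M_j,\qquad\Delta_0=1.$$
The value $\Delta_j$ does not depend on the choice of lattice basis.

Suppose $V_j\ne V_{j-1}$, which happens at most $D$ times. Since $\Lambda_{j-1}=\Lambda_j\cap V_{j-1}$, a basis of $\Lambda_{j-1}$ extends to a basis of $\Lambda_j$. The new coordinate of $U_j$ is a nonzero integer $a$. So $\Delta_j=a^2\Delta_{j-1}\ge\Delta_{j-1}$.

Suppose instead that $V_j=V_{j-1}$. The matrix determinant lemma and Cauchy–Schwarz give
$$\frac{\Delta_j}{\Delta_{j-1}}=1+c_j^{\mathsf T}M_{j-1}^{-1}c_j\ge1+\frac{f_j(U_j)^2}{\sum_{i<j}f_j(U_i)^2}\ge1+\frac Aj.$$
These lower bounds decrease with $j$. Hence
$$\Delta_T\ge\prod_{j=D+1}^T\Big(1+\frac Aj\Big)=\prod_{i=1}^A\frac{T+i}{D+i}\ge\left(\frac T{A+D}\right)^A.$$

For an upper bound, let the columns of $Y$ be a basis of $\Lambda_T$. Then $\sum_iU_iU_i^{\mathsf T}=YM_TY^{\mathsf T}$. The product of its nonzero eigenvalues is $\Delta_T\det(Y^{\mathsf T}Y)$, and $\det(Y^{\mathsf T}Y)$ is a positive integer. There are at most $D$ such eigenvalues, each at most $TW$. So $\Delta_T\le(TW)^D$, which proves (1).

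For (i), take $A=2D$. Then (1) gives $T^2/(9D^2)\le TW$.

For (ii), put $y=\log(DW)\ge2$ and $A=\lceil8Dy\rceil\le9Dy$. If $T\ge4A$, apply (1) to the first $4A$ vectors. This gives
$$A\le D\log(4AW)\le D\big(y+\log(36y)\big)<8Dy,$$
a contradiction. So $T<4A$. ∎

### B Proof of Theorem 2.1

At an intervention on $x$, let $z$ be the set found by Algorithm 1 and let $R=x\setminus z$. From then on, every consistent $(w',\theta')$ satisfies
$$0<\theta'-w'(z)\le w'_q\qquad\text{for all }q\in R.\tag{2}$$
If $x$ is $k$-robust, then $|R|>k$, because $z$ is negative.

At most $n$ interventions have a word in $R$ that belonged to no earlier such set. Set them aside. For the analysis, keep a list $L_q$ for each word $q$, initially empty.

Consider any remaining intervention on a $k$-robust $x$. Since $x$ is not forced, some $(w',\theta')$ consistent with the earlier examples has $w'(x)<\theta'$. That is,
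$$\theta'-w'(z)>w'(R).$$
Each $q\in R$ appeared earlier, so $w'_q>0$ by (2). By Markov's inequality, more than $|R|/2>k/2$ of these words satisfy $w'_q\le2w'(R)/|R|$.

For each such $q$, consider the affine function $f(y)=(\theta'-w'(y))/w'_q$. It satisfies $f(z)>k/2$. By (2), it satisfies $|f|\le1$ on all current members of $L_q$. Append $z$ to $L_q$ for each such $q$.

If no list grows beyond length $T$, the number of interventions on $k$-robust documents is at most $n+2nT/k$. It remains to bound $T$.

Let $p=\lceil22n/k^2\rceil$. If $p>n$, the first claim follows because no document causes two interventions and $2^n\le k^{6p}$. Otherwise map $z$ to the vector $U(z)$ of its multilinear monomials of degree at most $p$. This is a 0/1 vector of dimension
$$D=\sum_{i\le p}\binom ni\le(en/p)^p\le(k^2/8)^p.$$
Each $f^p$ is a linear function of $U$. Since $(k/2)^{2p}\ge2D$, Lemma 2.2(i) applies to each list with $W=D$ and $K=(k/2)^p$. It gives $T\le9D^3\le k^{6p}$, which proves the first claim.

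For the second claim take $U(z)=(1,z)$, $D=W=n+1$ and $K=k/2$. The assumption on $k$ gives $K^2\ge\lceil8D\log(DW)\rceil$. So $T=O(n\log n)$ by Lemma 2.2(ii). ∎

### C Proof of Lemma 2.3

**Setup.** Put $\kappa=\lfloor k/2\rfloor$ and $r=\lfloor k/36\rfloor$. From $\ell>k\ge17\sqrt\ell$ we get $k>289$. Hence $r\ge2$, $r\ge k/72$ and $\ell\le18r^2$. It follows that
$$\lceil\ell/r\rceil\le m\qquad\text{and}\qquad\lceil\ell/r\rceil\le18r\le\kappa.$$

Let $P$ be the set of words of $x$ with positive weight, and let $Q=x\setminus P$. Put $\Theta=\theta-g(Q)>0$. Since $Q$ is negative, robustness gives $|P|>k$.

Let $H$ consist of the $\kappa$ heaviest words of $P$, and let $G=P\setminus H$. Scale $(g,\theta)$ so that the largest weight in $G$ is 1. Every word of $H$ then has weight at least 1.

Deleting $H$ and at most $\kappa$ further words leaves $x$ positive. Therefore
$$g(G)\ge\Theta+1,\qquad g(G\setminus B)\ge\Theta\quad\text{whenever }|B|\le\kappa.\tag{3}$$
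In particular $\Theta\le\ell$.

Deal the words of $P$ in decreasing order of weight, in rotation, into blocks $B_1,\dots,B_r$. Deal $Q$ in rotation into possibly empty blocks $C_1,\dots,C_r$. Every block has at most $\min\{m,\kappa\}$ words. Each $B_i$ contains at least 18 words of $H$, so $g(B_i)\ge18$.

**The case $\Theta<18$.** Each $B_i\cup C_i$ is positive. Let $\Sigma$ consist of these sets, and take the system $w'(B_i)+w'(C_i)\ge\theta'$ for $1\le i\le r$. Its sum is $w'(x)\ge r\theta'$, which implies $w'(x)\ge\theta'$ when $\theta'>0$.

From now on assume $\Theta\ge18$. The set $\Sigma$ will consist of $\emptyset$, $Q$, and all partial instances used below. Let $(w',\theta')$ agree with $(g,\theta)$ on $\Sigma$.

**Rounding.** For a nonempty $G'\subseteq G$, put $\sigma(G')=w'(G')/g(G')$. Let $F\subseteq x$ be disjoint from $G'$, and let $0\le t\le g(G')$. By including at most $2\ell$ partial instances in $\Sigma$, we can ensure that
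$$g(F)+t=\theta+1\ \Longrightarrow\ w'(F)+t\,\sigma(G')\ge\theta',\tag{4}$$
$$g(F)+t=\theta-1\ \Longrightarrow\ w'(F)+t\,\sigma(G')<\theta'.\tag{5}$$

To see this, lay the words of $G'$ around a circle as arcs whose lengths are their weights. Choose a uniformly placed half-open arc of length $t$. Let $J$ be the set of words whose starting points lie in it.

Each word lies in $J$ with probability $t/g(G')$. All weights are at most 1, so $|g(J)-t|<1$. The set $J$ takes at most $2|G'|$ values. All the sets $F\cup J$ are positive in case (4) and negative in case (5). Averaging the corresponding inequalities for $(w',\theta')$ proves both implications.

**A common scale.** Put $\Theta'=\theta'-w'(Q)$, which is positive because $Q$ is negative. Put $\rho=\Theta'/(\Theta-1)>0$.

Apply (5) with $F=Q$ and $t=\Theta-1$. Also apply (4) with $F=Q$, $G'=G$ and $t=\Theta+1$. Both uses are allowed by (3), and they give
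$$\sigma(G')<\rho\quad\text{for }G'\in\{G,\ G\setminus B_1,\dots,G\setminus B_r\},\qquad\sigma(G)\ge\rho\,\frac{\Theta-1}{\Theta+1}.\tag{6}$$

**The blocks of $P$.** Let $\beta_i=\min\{g(B_i),\Theta\}$. We claim that
$$w'(B_i)\ge\rho(\beta_i-2).\tag{7}$$
If $g(B_i)\ge\Theta$, then $Q\cup B_i$ is positive, so $w'(B_i)\ge\Theta'=\rho(\Theta-1)$.

Otherwise apply (4) with $F=Q\cup B_i$, $G'=G\setminus B_i$ and $t=\Theta+1-\beta_i$. This is allowed because $g(G')\ge g(G)-\beta_i\ge t$. With (6) it gives
$$w'(B_i)\ge\Theta'-t\rho=\rho(\beta_i-2).$$

**The threshold and the blocks of $Q$.** Let $C$ be $\emptyset$ or some $C_j$. Apply (4) with $F=C$, $G'=G$ and $t=\theta-g(C)+1\le\Theta+1$. This gives
$$\theta'-w'(C)\le\rho\big(\theta-g(C)+1\big).\tag{8}$$

We also have $\theta'\ge\rho(\theta-3)$. For $\theta\le3$ this holds because $\emptyset$ is negative. For $\theta>3$, apply (5) with $F=\emptyset$, $G'=G$ and $t=\theta-1$. By (6) and $\theta\le\Theta$,
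$$\theta'>\rho(\theta-1)\Big(1-\frac2{\Theta+1}\Big)\ge\rho(\theta-3).$$
Combining this with (8) gives $-w'(C_j)\le\rho(4-g(C_j))$.

**The system.** Define positive integers, each at most $\ell+4$, by
$$a_i=\lfloor\beta_i\rfloor-2,\qquad b_j=\lceil-g(C_j)\rceil+4,\qquad b_0=\lceil\theta\rceil+1\qquad(1\le i,j\le r).$$
We have shown that
$$w'(B_i)\ge\rho a_i,\qquad-w'(C_j)\le\rho b_j,\qquad\theta'\le\rho b_0.\tag{9}$$
Eliminating $\rho$ gives the short inequalities
$$w'(B_i)\ge0,\qquad b_j\,w'(B_i)+a_i\,w'(C_j)\ge0,\qquad b_0\,w'(B_i)\ge a_i\,\theta'.$$
These form our system, and property 1 holds. We used the rounding $O(r)$ times, so $|\Sigma|=O(\ell^2)$. The construction takes polynomial time.

**The system implies the label.** If every $\beta_i$ equals $g(B_i)$, then $\sum_i\beta_i=g(H)+g(G)\ge\Theta+18r$. Otherwise one $\beta_i$ equals $\Theta$ and the others are at least 18. Since $r\ge2$, in both cases
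$$\sum_i\beta_i\ge\Theta+18(r-1)\ge\Theta+8r+2.$$
It follows that
$$\sum_{i=1}^ra_i\ \ge\ \Theta+5r+2\ \ge\ b_0+\sum_{j=1}^rb_j.$$

Now take any solution $(w',\theta')$ of the system, and redefine $\rho=\min_iw'(B_i)/a_i\ge0$. Then (9) holds, and so
$$w'(x)-\theta'\ge\rho\Big(\sum_{i=1}^ra_i-\sum_{j=1}^rb_j-b_0\Big)\ge0.$$
This is property 2. ∎

### D Proof of Theorem 2.4

Call a short inequality *established* if every $(w',\theta')$ consistent with the presented examples satisfies it. An established inequality stays established. Every consistent pair has $\theta'>0$, because the empty document has been presented.

On a $k$-robust document $x$, Algorithm 2 cannot stop in step 4. It therefore presents a set $\Sigma$ on which $h$ agrees with a hypothesis satisfying the assumptions of Lemma 2.3.

By property 1, all inequalities of the associated system are established afterwards. By property 2, they were not all established before, since $x$ was not forced. So each such intervention establishes a new short inequality. The stated bound is an upper bound on the number of short inequalities. ∎

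### E Proofs of Theorem 3.1 and Lemma 3.2

**Theorem 3.1.** Robustness is immediate. Put $t=\lambda-k$ and $\gamma=(k+1)/\lambda\le1$.

For each document $y$ of length $\lambda$, let $h_y$ have weight $1-\gamma$ on the words of $y$, weight 1 elsewhere, and threshold $t-\frac12$. This MLTF gives $y$ weight $t-1$ and so rejects it. A set that forces $y$ must therefore contain an example $A$ on which $h_y$ and $h$ differ.

Every negative example of $h$ is negative for $h_y$. So such an $A$ satisfies
$$|A|\ge t\qquad\text{and}\qquad|A|-\gamma|A\cap y|<t-\tfrac12.$$
These conditions imply $|A|\le\lambda$ and $|A\cap y|\ge s$, where $s=\lceil\lambda/(2k+2)\rceil$.

For a fixed $A$ with $|A|\le\lambda$ and a uniformly random $y$,
$$\Pr\big[|A\cap y|\ge s\big]\le\binom\lambda s\Big(\frac\lambda n\Big)^s\le\Big(\frac{e\lambda^2}{sn}\Big)^s\le\Big(\frac{11k\lambda}n\Big)^{\lambda/(4k)}.$$
One example therefore excludes at most this fraction of the functions $h_y$. ∎

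**Lemma 3.2.** Take $\lfloor n/(2k+2)\rfloor$ disjoint groups of $k+1$ words, and $\lfloor n/2\rfloor$ further words, called neutral. The target accepts a document if it contains a word from some group. Each document in the sequence consists of one group $\Gamma$ and one neutral word $j$, and is $k$-robust.

Fix such a document. Give weight 1 to the words of $\Gamma$, weight $k+3$ to the words of the other groups, weight $-(k+2)$ to $j$, and weight 0 to the remaining words. Use the threshold $\frac12$. This LTF rejects $\Gamma\cup\{j\}$. It agrees with the target on every partial instance of every other document in the sequence. ∎

### F Proof of Theorem 1.1

Part (a) follows by running Algorithm 1, together with Algorithm 2 when $k\ge17\sqrt\ell$.

For (b), the bound is below 1 when $\alpha<88$, and the target $|x|\ge1$ needs at least one example. When $\alpha\ge88$, take $\lambda=\min\{\ell,\lfloor n/(22k)\rfloor\}$. Then $\lambda/k\ge\alpha/22-1\ge3$, and Theorem 3.1 gives at least $2^{\lambda/(4k)}\ge2^{\alpha/88-1}$ examples.

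For the upper bound in (c), the case $k\ge\varepsilon\sqrt n$ follows from (a). So does the case in which $k\ge\varepsilon\ell$ and $k\ge17\sqrt\ell$. In the remaining case $\varepsilon\ell\le k<17\sqrt\ell$, so $\ell<289/\varepsilon^2$ and there are only $n^{O(1/\varepsilon^2)}$ documents.

For the lower bound in (c), the assumption on $k$ gives $\alpha=\omega(\log n)$, so (b) applies. ∎

### G Proof of Theorem 4.1

Consider an intervention on a $k$-clear document. Put $\eta=\tau/\theta\le\frac12$ and $v=w\cdot x/\theta$. Let $(w',\theta')$ be consistent afterwards, and put $v'=w'\cdot x/\theta'$. Here $\theta'>0$, because the empty document is negative.

Each shortest positive passage has true weight below $\theta+\tau$. Each presented negative passage has true weight at least $\theta-\tau>0$, and so is nonempty.

Map each starting position to the position just after its shortest positive passage. This map on a finite set has a cycle. The $M$ passages along the cycle cover every sentence the same number $c\ge1$ of times. Therefore
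$$c\,w'\cdot x\ge M\theta'\qquad\text{and}\qquad c\,w\cdot x<M(\theta+\tau),$$
which gives $v'>v/(1+\eta)$.

The same argument with the negative passages gives $v'<v/(1-\eta)$. Hence
$$|v'-v|\le\delta,\qquad\text{where }\delta=2\eta v.\tag{10}$$

Clearness implies $v-1\ge k\delta/4$. For $v\le2$ this follows from $v-1\ge k\eta$. For $v\ge2$ it follows from $v-1\ge v/2$ and $k\eta\le1$.

Since $1\le v\le\ell\eta$, we have $2/\ell\le\delta\le\ell/2$. Group the interventions according to the power of two $\Delta$ with $\Delta/2<\delta\le\Delta$. There are $O(\log\ell)$ groups.

Just before an intervention in the group of $\Delta$, some consistent $(w',\theta')$ rejects the current document. Consider the linear function
$$f(y)=\frac1\Delta\Big(\frac{w'}{\theta'}-\frac w\theta\Big)\cdot y.$$
By (10), $|f|\le1$ on the earlier documents of the group. On the current document, $|f|>(v-1)/\Delta>k/8$.

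Apply Lemma 2.2(ii) with $D=d$, $W=d\ell^2$ and $K=k/8$. Each group has $O(d\log(d\ell))$ members. ∎

### H Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Start with the two labeled anchors and scan the pool. Use linear programming to test whether the labels obtained so far force the current document $x$. If they do, output the forced label. Otherwise ask for the label of $x$, and let $a$ be the anchor with the opposite label.

Replace every document by its symmetric difference with $a$, and exchange the two labels if $a$ is positive. Both operations preserve the class of LTFs on the cube. After this change:

- $a$ is the empty document and is negative;
- $x$ is positive and has length at most $\min\{2\ell,n\}$;
- the partial instances of $x$ are its former blends with $a$;
- $x$ is $k$-robust if it was $k$-stable.

Run the teacher of Theorem 1.1 in these coordinates. By part (c), applied with $\varepsilon/2$ once for each anchor, there are $n^{O(1/\varepsilon^2)}$ interventions on stable documents. There are at most $u$ others. Each intervention uses polynomially many labels. ∎

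**Theorem 5.2.** A random document of length $\ell$ meets a fixed one in at least $\ell/4$ words with probability at most
$$\binom\ell{\ell/4}\Big(\frac\ell n\Big)^{\ell/4}\le\Big(\frac{11\ell}n\Big)^{\ell/4}.$$
So a maximal family $y_0,\dots,y_N$ with pairwise intersections smaller than $\ell/4$ has at least $(n/(11\ell))^{\ell/4}$ members.

For $1\le j\le N$, let $h_j$ accept $x$ if $|x\setminus y_j|\ge\ell/2$. Under $h_j$, the document $y_j$ has weight 0 and every other pool document has weight above $3\ell/4$. Thus $h_j$ satisfies the promise, and $y_j$ is its only negative pool document.

Labeling the pool therefore requires finding $j$. For uniformly random $j$, an algorithm that makes $q$ pool queries succeeds with probability at most $(q+1)/N$. ∎
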